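# A Short Proof of the Silence Law for Gaussian Point-Process Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Wang showed that after $n$ empty bins a Gaussian point-process filter has variance $qn/3\mp(2q/15)\log n+b+O(\log n/n)$, with the upper sign for the explicit update and the lower sign for the implicit one. This law is the cause of the explicit filter's exponential overshoot when events resume. We give a short proof of the complete law, including the second-order expansion of the rate, for both updates and every initial state. Monotonicity of the Riccati map supplies the only a priori bound needed. A single quadratic function of the state is then shown to be bounded, because each step averages it with a bounded number. One summation finishes the proof and also shows that the remainder $\log n/n$ is sharp.

**Index Terms.** Approximate invariant, implicit update, point processes, Riccati recursion.

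## I. Introduction

The explicit point-process filter [1] and the implicit posterior-mode filter [2] track a log intensity with a Gaussian approximation. When no events arrive, the estimated rate falls and the variance rises. In the explicit filter, this variance then multiplies the next count inside an exponential. Qin and Wang [3] quantified the effect. Their main result is a second-order silence law [3, Prop. 1, stated in full as Prop. 5], from which the exponential overshoot follows by substitution.

Their proof, the only one we know of, follows the ratio $y_n=\Delta e^{\theta_n}V_n^2/q$. It establishes three preliminary limits and then proves $y_n\to2/3$ by a trapping argument, which must allow for unbounded $y_n$. It next expands the two-dimensional recursion near this limit, using the Lambert function for the implicit update. Two successive comparison arguments improve the error to order $n^{-1}$ and then $n^{-2}$. We replace the trapping argument, the local expansion and both comparisons by one boundedness estimate:

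- We prove the full silence law for both updates in one calculation, and identify the leading term of its remainder (Proposition 1).
- We recover the wake-up distribution, the crossing index and the exponential amplification (Proposition 2).

Three ingredients come from earlier work. Propagating monotonicity along a Riccati recursion is a standard device in Kalman filtering; see [4]. Our quadratic function is a discrete, shifted version of an invariant that Qin and Wang found for the continuous-time filter [3, Prop. 6] but did not use in their discrete proof. Subtracting a logarithm before summing is a classical method for slowly converging iterations [5, Ch. 8]. None of these sources is needed to check the proofs, which are in Appendices A–C. The separate cooling, risk and experimental results of [3] are not treated here.

## II. Model and Filters

We use the setting of [3]. The log intensity is a Gaussian random walk with step variance $q>0$. A bin of width $\Delta>0$ has a Poisson count $C$ with mean $\Delta e^\theta$. From the state $(\theta,V)$, both filters predict the variance $V^-=V+q$ and then update by

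$$
\text{E:}\quad V^+=\frac{V^-}{1+V^-\Delta e^{\theta}},\qquad \theta^+=\theta+V^+(C-\Delta e^{\theta}), \tag{1}
$$

$$
\text{I:}\quad \theta^+=\theta+V^-(C-\Delta e^{\theta^+}),\qquad V^+=\frac{V^-}{1+V^-\Delta e^{\theta^+}}. \tag{2}
$$

The implicit update is well defined because $t\mapsto t+V^-\Delta e^t$ is an increasing bijection of $\mathbb R$. We denote by $(\theta_n,V_n)$ the state after $n$ updates with $C=0$, and put $s_n=\Delta e^{\theta_n}$.

## III. Silence

During a silence, the squared variance, suitably shifted, stays within a constant of a multiple of the reciprocal rate. This fact determines the expansions of both.

**Proposition 1 (Second-order silence law).** *Let $q,\Delta>0$, $V_0\ge0$, $\theta_0\in\mathbb R$ and $j\in\{E,I\}$. Put*

$$
a_E=-\frac{2q}{15},\qquad a_I=\frac{2q}{15},\qquad \gamma_E=-\frac{19}5,\qquad\gamma_I=-\frac{11}5 .
$$

*For update $j$ there is a finite constant $b_j$ such that, as $n\to\infty$,*

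$$
V_n=\frac{qn}3+a_j\log n+b_j+\frac{4q}{75}\,\frac{\log n}{n}+O\!\left(\frac1n\right), \tag{3}
$$

$$
\log s_n=\log\frac6{qn^2}+\frac{-(6a_j/q)\log n-6b_j/q+\gamma_j}{n}+O\!\left(\frac{\log^2n}{n^2}\right). \tag{4}
$$

*In particular, $s_n\sim6/(qn^2)$. The constant has the form $b_j=qB_j(V_0/q,\,q\Delta e^{\theta_0})$, and*

$$
b_j=V_0+\sum_{k=0}^\infty\Bigl[V_{k+1}-V_k-\frac q3-a_j\log\frac{k+2}{k+1}\Bigr]. \tag{5}
$$

*The series converges absolutely, and its tail after $N$ terms is $O(\log N/N)$.*

This is [3, Prop. 5], except that the last two terms of (3) appear there as $O(\log n/n)$.

*Sketch.* The rate decreases, so once the variance rises it keeps rising. Its increments therefore eventually lie in $[0,q]$. Using only this bound and $V_n\to\infty$, we show that

$$
H_n=3\Bigl(\frac{V_n-a_j}{q}+\frac12\Bigr)^2-\frac2{qs_n}
$$

eventually satisfies $H_{n+1}=(1-\tau_n)H_n+\tau_n\xi_n$, with $0<\tau_n<1$ and $\xi_n$ bounded. Hence $H_n$ is bounded. This eliminates $s_n$ from the variance recursion and leaves

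$$
V_{n+1}-V_n=\frac q3+\frac{qa_j}{3V_n}+O(V_n^{-2}),
$$

which can be summed directly. The complete proof is in Appendix B. ∎

## IV. Wake-Up

A count $C$ moves the explicit log rate by $C$ times the updated variance, relative to an empty bin. The silence law therefore gives the size of the overshoot.

**Proposition 2 (Wake-up update; [3, Prop. 2, Cors. 1 and 2]).** *Apply (1) with count $C\ge0$ to the state $(\theta_n,V_n)$ of the explicit filter. Put*

$$
\lambda^+=e^{\theta^+},\qquad g=\frac{V_n+q}{1+(V_n+q)s_n},\qquad A=e^{\theta_n-gs_n}.
$$

*Then $\lambda^+=Ae^{gC}$ and, uniformly in $C$,*

$$
\log(\Delta\lambda^+)=\log\frac6{qn^2}+C\Bigl[\frac{q(n+1)}3+a_E\log n+b_E\Bigr]+O\!\left((1+C)\frac{\log n}n\right). \tag{6}
$$

*Let events resume at rate $\Lambda>0$, and put $m=\Lambda\Delta$.*

1. *For $C=m$, the inequality $\lambda^+>\Lambda$ is equivalent to $\kappa:=gm-\log(\Lambda/A)>0$.*
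2. *For $C\sim\operatorname{Pois}(m)$ with $p$-quantile $Q_p$, the $p$-quantile of $\lambda^+$ is $Ae^{gQ_p}$, and $\mathbb E(\lambda^+)^t=A^t\exp\{m(e^{tg}-1)\}$ for $t>0$.*
3. *If this random $\lambda^+$ is used to predict an independent $\operatorname{Pois}(m)$ count, its expected log loss exceeds that of the true rate by*

$$
\Delta A\exp\{m(e^g-1)\}-m+m\{\log(\Lambda/A)-gm\}.
$$

By (6), each event in the first bin after the silence multiplies the rate by $e^{qn/3+O(\log n)}$.

## V. Conclusion

The silence law for both filters follows from eventual monotonicity of the variance and the single relation

$$
\Bigl(V_n+\frac q2-a_j\Bigr)^2=\frac{2q}{3s_n}+O(1).
$$

To the required order, the reciprocal rate obeys the same increment formula under both updates. The opposite signs of the logarithmic terms arise because the explicit variance update uses the old rate and the implicit one uses the new rate.

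## Appendix A. Conventions

This appendix writes the two zero-count updates as one recursion without parameters. Fix one of the updates and set

$$
\epsilon=\begin{cases}-1&\text{for E},\\+1&\text{for I},\end{cases}\qquad
a=\frac{a_j}q=\frac{2\epsilon}{15},\qquad x_n=\frac{V_n}q+1\ge1,\qquad r_n=\frac1{qs_n}.
$$

We often omit the index $n$ and use a prime for the index $n+1$. Define

$$
R=\begin{cases}r&\text{for E},\\ r'&\text{for I},\end{cases}\qquad T=x+R,\qquad w=\frac{x^2}T .
$$

With $C=0$, the updates (1) and (2) become

$$
x'=1+\Bigl(\frac1x+\frac1R\Bigr)^{-1}=x+1-w, \tag{7}
$$

$$
r'=re^{d},\qquad d=\begin{cases}x/T&\text{for E},\\ x/R&\text{for I}.\end{cases} \tag{8}
$$

All $O(\cdot)$ terms refer to $n\to\infty$. Their constants may depend on $q$, $\Delta$ and the initial state.

## Appendix B. Silence

This appendix proves Proposition 1 directly from (7) and (8).

### Proof of Proposition 1

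*Step 1: monotonicity.* By (8), the sequences $r_n$ and $R_n$ increase. In both cases $d\ge x/(x+R)\ge1/(1+R)$. If $R_n$ were bounded, then $r_n\le R_n$ would grow geometrically, which is impossible. Thus $R_n\to\infty$.

If $x_n$ were bounded, we would have $w\to0$ and $x'-x\to1$, again a contradiction. So $x_n$ is unbounded, and $x_{N+1}\ge x_N$ for some $N$. The middle expression in (7) increases in both $x$ and $R$. By induction, $x_{n+1}\ge x_n$ for all $n\ge N$. Therefore $x_n\to\infty$ and, for $n\ge N$,

$$
0<w\le1,\qquad\text{that is,}\qquad T\ge x^2. \tag{9}
$$

*Step 2: the increment of $r$.* By (9), $x/T\le1/x\to0$. Hence $R/T\to1$, and $d=O(x/T)$ for both updates. The definitions give the exact identities

$$
\begin{aligned}
\text{E:}\quad &r'-r=R(e^d-1), & Rd&=x-w, & Rd^2&=w(1-d),\\
\text{I:}\quad &r'-r=R(1-e^{-d}), & Rd&=x, & Rd^2&=w(1+d).
\end{aligned}
$$

In particular, $Rd^3=O(d)$. Expanding the exponential to second order gives $r'-r=x-w/2+O(d)$ in both cases. By (7), this says

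$$
2(r'-r)=x+x'-1+O(x/T). \tag{10}
$$

*Step 3: the bounded quantity.* Put

$$
u=x-\tfrac12-a,\qquad H=3u^2-2r,\qquad z=3(u'-u)-1=2-3w .
$$

By Step 1, $u\to\infty$ and $u'=u+O(1)$. We have $3(u'^2-u^2)=(1+z)(u+u')$ and $x+x'-1=u+u'+2a$. Subtracting (10) therefore gives

$$
H'-H=z(u+u')-2a+O(u/T). \tag{11}
$$

We now express $T$ and $Tz$ in terms of $u$ and $H$. For E we have $2T=2r+2x$. For I, (10) gives $2T=2r'+2x=2r+4x+O(1)$. So in both cases

$$
2T=3u^2-H+(3+\epsilon)u+O(1). \tag{12}
$$

Since $Tz=2T-3x^2$ and $3x^2=3u^2+(3+6a)u+O(1)$, it follows that

$$
Tz=(\epsilon-6a)u-H+O(1). \tag{13}
$$

No bound on $H$ has been used in these error terms. Multiply (11) by $T$ and substitute (12) and (13):

$$
\begin{aligned}
T(H'-H)&=(u+u')\bigl[(\epsilon-6a)u-H\bigr]-a(3u^2-H)+O(u)\\
&=(2\epsilon-15a)u^2-(u+u'-a)H+O(u).
\end{aligned}
$$

The $u^2$ term vanishes because $a=2\epsilon/15$. As $u+u'-a\sim2u$, we obtain

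$$
H'=(1-\tau)H+\tau\xi,\qquad \tau=\frac{u+u'-a}{T},\qquad \xi=O(1).
$$

By (9), $0<\tau<1$ for large $n$. Then $|H'|\le\max\{|H|,|\xi|\}$, so $H_n$ is bounded.

*Step 4: summation.* Since $H=O(1)$ and $\epsilon-6a=3a/2$, equations (12) and (13) become

$$
T=\tfrac32u^2+O(u),\qquad Tz=\tfrac32au+O(1).
$$

Their quotient is $z=a/u+O(u^{-2})$, that is,

$$
u'-u=\frac13+\frac a{3u}+O(u^{-2}). \tag{14}
$$

Thus $u_n\sim n/3$ and $\log(u'/u)=1/(3u)+O(u^{-2})$. The sequence $u_n-a\log(3u_n)-n/3$ consequently has increments $O(n^{-2})$. It therefore has a limit $c$, and

$$
u_n=\frac n3+a\log(3u_n)+c+O(1/n).
$$

This implies $3u_n=n+3a\log n+O(1)$, so $\log(3u_n)=\log n+3a(\log n)/n+O(1/n)$. Hence

$$
u_n=\frac n3+a\log n+c+3a^2\,\frac{\log n}n+O(1/n). \tag{15}
$$

We now read off the four assertions.

- *Variance.* Since $V_n=q(u_n-\frac12+a)$ and $3a^2=4/75$, equation (15) is (3) with $b_j=q(c-\frac12+a)$.

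- *Rate.* Boundedness of $H$ gives $2/(qs_n)=3u_n^2+O(1)$. By (15),

$$
\log s_n=\log\frac6{qn^2}-2\log\frac{3u_n}n+O(n^{-2})
=\log\frac6{qn^2}-\frac{6a\log n+6c}{n}+O\!\left(\frac{\log^2n}{n^2}\right).
$$

  Here $-6c=-6b_j/q+6a-3$, and $6a-3$ equals $-19/5$ for E and $-11/5$ for I. This is (4).

- *Series.* By (14) and (15), the $k$th term of the series in (5) is

$$
a_j\Bigl(\frac1{3u_k}-\frac1k\Bigr)+O(k^{-2})=O\!\left(\frac{\log k}{k^2}\right).
$$

  This gives absolute convergence and the tail bound. Together with $V_0$, the first $N$ terms telescope to $V_N-qN/3-a_j\log(N+1)$, which tends to $b_j$.

- *Scaling.* The recursion (7)–(8) contains neither $q$ nor $\Delta$. So $c$, and hence $b_j/q$, depends only on $j$, $x_0=V_0/q+1$ and $r_0=1/(q\Delta e^{\theta_0})$. ∎

## Appendix C. Wake-Up

This appendix deduces Proposition 2 from Proposition 1. The deduction is that of [3] and is included for completeness.

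### Proof of Proposition 2

By (1), $V^+=g$ and $\theta^+=\theta_n+g(C-s_n)$, so $\lambda^+=Ae^{gC}$. Taking $C=0$ identifies $g=V_{n+1}$ and $\Delta A=s_{n+1}$. Hence

$$
\log(\Delta\lambda^+)=\log s_{n+1}+CV_{n+1},
$$

and (6) follows from (3) and (4).

Item 1 is the logarithm of the inequality $Ae^{gm}>\Lambda$. In item 2, the quantile formula holds because $C\mapsto Ae^{gC}$ is strictly increasing, and the moments follow from $\mathbb E e^{hC}=\exp\{m(e^h-1)\}$. For item 3, the expected excess log loss given $\lambda^+$ is the Poisson divergence $\Delta\lambda^+-m+m\log(\Lambda/\lambda^+)$. Averaging it with $\mathbb E\lambda^+=A\exp\{m(e^g-1)\}$ and $\mathbb E\log\lambda^+=\log A+gm$ gives the stated value. ∎
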